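# Multilevel Quadratically Approximated Method of Multipliers: Polylogarithmic Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers networks whose nodes minimize a sum of local costs by solving systems with their own Hessians and exchanging vectors. Such methods are meant for ill-conditioned problems, but their known dimension-free rates are polynomial in the condition number $\kappa$ unless the Hessians are similar or commute. We study a weaker condition, a bound $\theta$ on the *misalignment* of the Hessians, which covers both cases and survives constant-factor perturbations. If $\kappa\le\theta^{2^\ell}$, a multilevel method of multipliers (MQM) gains a constant factor of accuracy every $O(\gamma^{-1/2}(70\sqrt\theta)^{\ell+1})$ rounds, where $\gamma$ is the spectral gap of the network. Conversely, for $\theta\ge400$, every linear-span method needs $\Omega(\gamma^{-1/2}(\sqrt\theta/20)^{\ell+1})$ rounds on a path. For fixed $\theta$, the optimal dependence on the condition number is therefore $(\log\kappa)^{\frac12\log_2\theta+O(1)}$.

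## I. Introduction

In decentralized optimization, the $n\ge2$ nodes of a connected network must find

$$\tilde x^*=\arg\min_{\tilde x\in\mathbb R^p}\sum_{i=1}^n f_i(\tilde x),\tag{1}$$

although node $i$ knows only $f_i$ and talks only to its neighbors. Estimation in sensor networks and learning from distributed data are standard instances. Let the local Hessians have eigenvalues in $[m,M]$, put $\kappa=M/m$, and let $\gamma$ be the ratio of the smallest nonzero eigenvalue of the graph Laplacian to the largest.

Decentralized ADMM solves (1) at a linear rate [2]. Mokhtari, Shi, Ling and Ribeiro replaced its local minimization by one Newton step, obtaining the method DQM [1]. Their purpose, shared by later methods [3], [4], was to counter ill-conditioning with local curvature while sending only vectors. In the worst case this fails: order $\sqrt{\kappa/\gamma}\,\log(1/\epsilon)$ rounds are needed for accuracy $\epsilon$, even with exact local minimization [5], [6]. It remains to understand on which problems local curvature helps, and by how much.

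Two favorable cases are known. If all local Hessians are close to one matrix, a measure of their similarity replaces $\kappa$ [7]–[9]. If two Hessians commute, alternating direction iterations with varying parameters need $O(\log\kappa)$ steps per digit [10], [11]. That theory requires exact commutation. The classical remedy is to precondition with a nearby commuting pair [12], which must then be known. One can also transmit the Hessians [13], at a cost that grows with the dimension.

In this paper we determine the complexity under a condition that contains both cases. The misalignment compares the average of the local proximal steps with the proximal step of the average cost. When it is bounded, the proposed method MQM depends only polylogarithmically on $\kappa$. A lower bound shows that the power of the logarithm is optimal up to an additive constant. To our knowledge, no dimension-free bound of the form $\kappa^{o(1)}$ was previously known even for two nodes whose Hessians are within a factor of two of an unknown commuting pair.

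We first recall DQM and explain why one penalty is not enough (Section II). We then construct MQM (Section III), give the upper and lower bounds (Section IV), and apply them to regression with heterogeneous data (Section V). Proofs are in the appendices.

## II. DQM: Decentralized Quadratically Approximated ADMM

Stack the local variables as $x=[x_1;\dots;x_n]$, and put $f(x)=\sum_if_i(x_i)$ and $x^*=[\tilde x^*;\dots;\tilde x^*]$. Write $\|x\|_A^2=x^TAx$. Let $D$, $L_o$ and $L_u$ be the degree matrix, the Laplacian and the signless Laplacian, acting on $\mathbb R^{np}$. With $H=\nabla^2f(x_k)$ and a penalty $c>0$, DQM is the recursion

$$x_{k+1}=(2cD+H)^{-1}\big[(cL_u+H)x_k-\nabla f(x_k)-\phi_k\big],\qquad \phi_{k+1}=\phi_k+cL_ox_{k+1}.$$

A single penalty serves a single scale of curvature. Take two nodes with the same Hessian $\operatorname{diag}(m,M)$. The error recursion then has the eigenvalues $2c/(2c+m)$ and $M/(2c+M)$, and for every $c$ one of them is at least $\sqrt\kappa/(\sqrt\kappa+1)$.

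We will use the local solve of DQM at many penalties. For $A\succeq0$ and $t>0$, define the *envelope*

$$A^{[t]}:=tI-t^2(A+tI)^{-1},\qquad\text{so that}\qquad \|x\|_{A^{[t]}}^2=\min_y\ \|y\|_A^2+t\|y-x\|^2.\tag{2}$$

The minimizer is $y^*=t(A+tI)^{-1}x$, and the value at any other $y$ exceeds the minimum by $\|y-y^*\|^2_{A+tI}$. By (2), the envelope is nondecreasing in $A$ and in $t$, and it is bounded above by both $A$ and $tI$.

Let $P$ be the orthogonal projection whose kernel is the set of consensus vectors. Communication will consist of products with a matrix $W$ such that

$$\tfrac12P\preceq W\preceq P.\tag{3}$$

As in [5], take the Chebyshev polynomial of degree $\lceil\gamma^{-1/2}\rceil$ for the interval spanned by the nonzero eigenvalues of $L_o$, normalized to equal $1$ at the origin. Its modulus on that interval is at most $1/\cosh2<1/3$. Evaluating it at $L_o$, subtracting from $I$ and multiplying by $3/4$ gives (3). A product with $W$ takes $\lceil\gamma^{-1/2}\rceil$ rounds, in each of which every node sends one vector to its neighbors.

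## III. MQM: Multilevel Quadratically Approximated Method of Multipliers

Fix positive definite blocks $H=\operatorname{diag}(H_1,\dots,H_n)$ and a parameter $\theta\ge2$. For each penalty $t>0$ define

$$A_t:=H^{[t]}+tW.$$

A product with $A_t$ costs one shifted Hessian solve per node and one product with $W$.

For a range of penalties $[s,t]$, put $B=A_t+sI$. We build two matrices. The matrix $Z$ approximates $B^{-1}$. The matrix $T$ approximates the proximal map $sB^{-1}$, in the sense that $Tx$ nearly minimizes $\|y\|_{A_t}^2+s\|y-x\|^2$.

Let $d=\lceil16\sqrt\theta\rceil$, and let $\psi$ be the polynomial of degree $d$ defined by

$$\psi(17\theta\sin^2\alpha)=\frac{\sin((2d+1)\alpha)}{(2d+1)\sin\alpha}.$$

It satisfies

$$\psi(0)=1,\qquad \lambda\,\psi(\lambda)^2\le\frac{17\theta}{(2d+1)^2}\le\frac1{60}\quad\text{for }0\le\lambda\le17\theta.\tag{4}$$

The construction is recursive and uses two auxiliary matrices $Q$ and $S$. At depth $0$, put $Q=I/s$ and $S=I$. At depth $j\ge1$, split the range at $u=\sqrt{st}$. Let $(Z_1,T_1)$ and $(Z_2,T_2)$ be the pairs of depth $j-1$ for $[s,u]$ and $[u,t]$, and put

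$$Q=Z_2+T_2Z_1T_2^T,\qquad S=T_2T_1.\tag{5}$$

At every depth, define

$$Z=\big(I-\psi(QB)\big)B^{-1},\qquad T=S+Z(sI-BS).\tag{6}$$

Since $\psi(0)=1$, the inverse in (6) cancels: $Z$ is a polynomial in $QB$ times $Q$. In particular $Z$ is symmetric.

Several ingredients come from numerical linear algebra. The matrix $Q$ is an auxiliary space preconditioner [15], polynomial correction at each level is the idea of [16], and $\psi$ is the fourth-kind Chebyshev smoother [17]. The inverse chains of [18] also pass through all scales, but need each link to have relative error about $1/\log\kappa$. Here a link may be wrong by a factor of order $\theta$. Bisecting the range of $\log t$, and carrying $T$ along with $Z$, ensures that this factor is paid only about $\log\log\kappa$ times.

The outer loop is a method of multipliers with an approximate Newton step, as in [3]. A continuation term makes it converge globally.

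> **Algorithm 1: MQM.** Choose an integer $k_0\ge1$. Put $c=2M$, $x_0=\phi_0=0$ and $g=\nabla f(0)$. Let $\ell\ge0$ be the least integer with $\kappa\le\theta^{2^\ell}$. For $k=0,1,2,\dots$:
>
> 1. Put $H=\nabla^2f(x_k)$ and $K=H+cW$. Let $Z$ be the matrix (6) of depth $\ell$ for $[m,c]$.
> 2. Put $\omega_k=\max\{0,1-k/k_0\}$ and $r_k=\nabla f(x_k)-\omega_kg+\phi_k+cWx_k$.
> 3. Starting from $v=0$, repeat $v\leftarrow v+\frac45Z(r_k-Kv)$ twenty-one times.
> 4. Put $x_{k+1}=x_k-v$ and $\phi_{k+1}=\phi_k+cWx_{k+1}$.

**Proposition 1.** *An iteration of MQM evaluates one gradient and one Hessian per node. Its other operations are products and shifted solves with that Hessian, linear combinations, and at most*

$$21\,\lceil\gamma^{-1/2}\rceil\,(70\sqrt\theta)^{\ell+1}$$

*rounds in which each node sends one vector to its neighbors.*

Thus $Z$ and $T$ are never formed, and no Hessian is transmitted.

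## IV. Convergence Analysis

Write $\bar H=\frac1n\sum_iH_i$. The *misalignment* $\operatorname{mis}(H)$ is the least number $\vartheta$ such that

$$\bar H^{[t]}\preceq\vartheta\cdot\frac1n\sum_{i=1}^nH_i^{[t]}\qquad\text{for all }t>0.\tag{7}$$

A proximal step on the quadratic with Hessian $A$ moves $x$ by $-A^{[t]}x/t$. Condition (7) therefore says that averaging the local proximal steps loses at most a factor $\vartheta$ against the step with pooled data. In interpolation theory, this is the property that the consensus subspace is $K$-closed [14].

**Proposition 2.** *Let $H_i$ and $C_i$ be positive definite.*

a) *If $C_i\preceq\lambda H_i\preceq\sigma C_i$ for all $i$ and some $\lambda>0$, then $\operatorname{mis}(H)\le\sigma\operatorname{mis}(C)$.*

b) *$\operatorname{mis}(H)\le\lambda_{\max}\big(\bar H\cdot\frac1n\sum_iH_i^{-1}\big)$.*

c) *If the $H_i$ commute and $H_i\preceq\chi\bar H$ for all $i$, then $\operatorname{mis}(H)\le\chi$. One may always take $\chi=n$.*

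The quantity in b) governs methods that average local Newton directions [7], [8]. It is at most $\kappa$, and at most $1+\delta/m$ under the similarity condition $\|H_i-\bar H\|\le\delta$ of [9]. Part c) allows local curvatures arbitrarily far below the average. Part a) shows that both cases survive multiplicative perturbations of any rank.

We make the following assumptions. For $\omega\in[0,1]$, let $\tilde x(\omega)$ minimize $\sum_i[f_i(\tilde x)-\omega\nabla f_i(0)^T\tilde x]$. This curve joins $\tilde x(1)=0$ to $\tilde x(0)=\tilde x^*$.

**Assumption 1.** Each $f_i$ is twice differentiable, with $mI\preceq\nabla^2f_i\preceq MI$ and $m>0$.

**Assumption 2.** Each $\nabla^2f_i$ is Lipschitz with constant $L$.

**Assumption 3.** For every $\omega\in[0,1]$, the Hessians $\nabla^2f_i(\tilde x(\omega))$ have misalignment at most $\theta$, where $\theta\ge2$.

The first two are the assumptions on the costs in [1]. The third always holds with $\theta=\max\{2,\kappa\}$, and our interest is in $\theta\ll\kappa$.

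### A. Upper bound

The main step is that the accuracy of the recursion does not deteriorate with depth.

**Theorem 1.** *Let $\operatorname{mis}(H)\le4\theta/3$ and $1\le t/s\le(2\theta)^{2^j}$. The pair of depth $j$ for $[s,t]$ satisfies*

$$\tfrac12(A_t+sI)^{-1}\preceq Z\preceq\tfrac32(A_t+sI)^{-1},\tag{8}$$

$$\|Tx\|_{A_t}^2+s\|Tx-x\|^2\le2\|x\|^2_{A_t^{[s]}}\qquad\text{for all }x.\tag{9}$$

As a result, the linear coefficient of the outer loop is an absolute constant.

**Theorem 2.** *Let Assumptions 1–3 hold and let $k_0\ge3000L\|g\|/m^2$. For all $k\ge k_0$, the iterates of MQM satisfy*

$$\|x_k-x^*\|\le\frac{30\|g\|}{m}\Big(\frac45\Big)^{k-k_0}.$$

*With the smallest admissible $k_0$, the error $\epsilon\|g\|/m$, where $0<\epsilon\le1/2$, is therefore reached in*

$$O\Big(\frac{(70\sqrt\theta)^{\ell+1}}{\sqrt\gamma}\Big[\frac{L\|g\|}{m^2}+\log\frac1\epsilon\Big]\Big)\tag{10}$$

*rounds.*

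The bound (10) does not involve the dimension. The largest curvature $M$ enters only through the depth $\ell$, which grows like $\log_2\log\kappa$.

### B. Lower bound

For quadratic costs, a *linear-span method* is defined as follows, after [5]. Each node starts with the zero vector. Between rounds it may, any number of times, form linear combinations of the vectors it holds, evaluate $\nabla f_i$ at them, or multiply them by any function of its Hessian. In a round it may send any number of these vectors to its neighbors. Its estimate is a vector it holds. The class contains decentralized ADMM, DQM and MQM, with arbitrary varying penalties.

**Theorem 3.** *Let $\theta\ge400$, let $\ell\ge0$ be an integer, and put $N=(\sqrt\theta/20)^{\ell+1}$. Suppose that the network contains two sets of $\lceil n/4\rceil$ nodes at distance $\Delta\ge1$. For every $R\ge0$ there are quadratic costs with $\kappa\le\theta^{2^\ell}$, misalignment at most $\theta$ and $\tilde x^*\ne0$, such that after $R$ rounds of any linear-span method every local estimate $x_i$ satisfies*

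$$\|x_i-\tilde x^*\|\ge\frac1{\sqrt2}\exp\Big(-\frac{\sqrt2\,(2+R/\Delta)}{N}\Big)\|\tilde x^*\|.$$

To compare the bounds, consider all quadratic problems, of any dimension, with condition number at most $\kappa$ and misalignment at most $\theta$. Let $R(\epsilon)$ be the least number of rounds in which a linear-span method guarantees $\|x-x^*\|\le\epsilon\|g\|/m$ on this class. Put $\mathcal N=\limsup_{\epsilon\to0}R(\epsilon)/\ln(1/\epsilon)$.

**Corollary 1.** *Let $\theta\ge400$ and $\kappa=\theta^{2^\ell}$. On a path,*

$$\frac1{5\sqrt\gamma}\Big(\frac{\sqrt\theta}{20}\Big)^{\ell+1}\le\mathcal N\le\frac{200}{\sqrt\gamma}\big(70\sqrt\theta\big)^{\ell+1}.$$

*The upper bound holds on every connected network and for every $\theta\ge2$.*

Each squaring of the condition number multiplies both bounds by a factor of order $\sqrt\theta$. Since $2^\ell=\log\kappa/\log\theta$ and $\mathcal N$ is monotone in $\kappa$, for fixed $\theta$ and $\kappa\to\infty$ we obtain on a path

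$$\sqrt\gamma\,\mathcal N=(\log\kappa)^{\frac12\log_2\theta+O(1)},$$

where the $O(1)$ term is eventually between $-4.4$ and $6.2$. The case $\ell=0$ is the classical order $\sqrt{\kappa/\gamma}$. The case $\ell=1$ shows that misalignment $\sqrt\kappa$ is already as hard as no restriction at all.

## V. Regression with Heterogeneous Data

Let node $i$ hold a least-squares cost built from $q\ge16p$ independent Gaussian feature vectors with mean zero and covariance $\Sigma_i\succ0$. Its Hessian $H_i$ is their sample second-moment matrix. Suppose that the $\Sigma_i$ have common but unknown principal axes [19], and that along each axis no node has more than $\chi$ times the average variance.

The singular values of a $q\times p$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt q$ with probability at least $1-2e^{-s^2/2}$ [20]. Taking $s=\sqrt q/4$ gives $\frac14\Sigma_i\preceq H_i\preceq\frac94\Sigma_i$ for all $i$, with probability at least $1-2ne^{-q/32}$. Proposition 2 then gives $\operatorname{mis}(H)\le9\chi$. For bounded $\chi$, MQM therefore needs a number of rounds polylogarithmic in $\kappa$.

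Neither earlier theory gives this. The sample Hessians do not commute, and the quantity in Proposition 2b) can be of order $\kappa$ even when $n=\chi=2$.

These are complexity results. The constants are too large for MQM to be competitive as written, and we report no experiments. The method needs bounds on its parameters, including $\theta$. The lower bound concerns linear-span methods on the whole class defined by (7), and subclasses can be easier.

## Appendix A. Proof of Proposition 1

Let $N_j$ be the number of products with $W$ used to apply any one of $Z$, $T$ and $T^T$ at depth $j$, with $N_{-1}=0$. Applying $Q$ costs at most $4N_{j-1}$, and applying $S$ or $S^T$ costs at most $2N_{j-1}$. Applying $Z$ takes $d$ products with $Q$ and $d-1$ with $B$. From (6) and $T^T=sZ+S^T(I-BZ)$ we get

$$N_j\le(4d+2)N_{j-1}+d.$$

Hence $N_j+1\le(4d+2)^{j+1}\le(70\sqrt\theta)^{j+1}$. An iteration applies $Z$ twenty-one times and $K$ twenty times. It also computes $Wx_{k+1}$, which the next iteration reuses. The total is at most $21(N_\ell+1)$. ∎

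## Appendix B. Proof of Proposition 2

a) Since $(\lambda A)^{[\lambda t]}=\lambda A^{[t]}$, we may take $\lambda=1$. By (2), $\bar H^{[t]}\preceq(\sigma\bar C)^{[t]}\preceq\sigma\bar C^{[t]}$ and $C_i^{[t]}\preceq H_i^{[t]}$. Combine these with (7) for $C$.

b) Put $G=\frac1n\sum_iH_i^{-1}$ and $\eta=\lambda_{\max}(\bar HG)$. Among vectors $y_i$ with mean $\bar y$, the least value of $\frac1n\sum_i\|y_i\|_{H_i}^2$ is $\|\bar y\|^2_{G^{-1}}$. Taking all $y_i$ equal shows that $\eta\ge1$. By convexity,

$$\|\bar y\|_{\bar H}^2+t\|\bar y-x\|^2\le\frac\eta n\sum_i\big(\|y_i\|_{H_i}^2+t\|y_i-x\|^2\big).$$

Minimize the right side over the $y_i$.

c) On a common eigenvector, let the eigenvalues be $\lambda_i$, with mean $\bar\lambda$. Then $t\lambda_i/(\lambda_i+t)\ge t\lambda_i/(\chi(\bar\lambda+t))$. Average over $i$. ∎

## Appendix C. Proof of Theorem 1

**Step 1: the family $A_t$.** We claim that for $0<u\le t$,

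$$A_u\preceq A_t\preceq2tI,\qquad A_t^{[u]}\preceq5\theta A_u.\tag{11}$$

The first part follows from (2) and (3). For the second, fix $x$ and put $a=\|x\|^2_{H^{[u]}}$ and $b=u\|x\|_W^2$, so that $u\|Px\|^2\le2b$. In the minimum defining $A_t^{[u]}$, restrict $y$ to consensus vectors. These satisfy $\|y\|_{A_t}\le\|y\|_H$, so (7) gives

$$\|x\|^2_{A_t^{[u]}}\le\tfrac43\theta\,\|x-Px\|^2_{H^{[u]}}+u\|Px\|^2.$$

Moreover $\|x-Px\|_{H^{[u]}}\le\sqrt a+\sqrt{2b}\le\sqrt{3(a+b)}$. The right side is therefore at most $(4\theta+2)(a+b)\le5\theta\|x\|^2_{A_u}$.

**Step 2: reduction to two estimates.** Fix $x$, and put

$$y^*=sB^{-1}x,\qquad F=\|x\|^2_{A_t^{[s]}}=\|y^*\|_{A_t}^2+s\|y^*-x\|^2.$$

It suffices to show that $Q\succ0$ and

$$\operatorname{spec}(QB)\subset[\tfrac1{14},17\theta],\qquad\|Sx-y^*\|^2_{Q^{-1}}\le24F.\tag{12}$$

Indeed, (4) then gives $\psi^2\le14/60<1/4$ on this spectrum. Since $B^{1/2}ZB^{1/2}=I-\psi(B^{1/2}QB^{1/2})$, inequality (8) follows.

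By (6), $Tx-y^*=\psi(QB)(Sx-y^*)$. Diagonalizing $Q^{1/2}BQ^{1/2}$ and using (4),

$$\|Tx-y^*\|_B^2\le\tfrac1{60}\|Sx-y^*\|^2_{Q^{-1}}\le F.$$

The left side of (9) equals $F+\|Tx-y^*\|_B^2$, so (9) follows.

**Step 3: induction on the depth.** At depth $0$, the spectrum of $QB=B/s$ lies in $[1,1+4\theta]$, and $\|Sx-y^*\|^2_{Q^{-1}}=s\|x-y^*\|^2\le F$. Thus (12) holds.

At depth $j\ge1$, both halves of the range satisfy (8) and (9) by induction. Put

$$B_1=A_u+sI,\qquad B_2=A_t+uI,\qquad Q_0=B_2^{-1}+T_2B_1^{-1}T_2^T.$$

Then $\frac12Q_0\preceq Q\preceq\frac32Q_0$. The formula for a least-norm solution gives

$$\|v\|^2_{Q_0^{-1}}=\min\big\{\|a\|^2_{B_2}+\|b\|^2_{B_1}:\ a+T_2b=v\big\}.\tag{13}$$

By (9) for $T_2$, together with (11) and $A_t^{[u]}\preceq A_t$, every vector $b$ satisfies

$$\|T_2b\|^2_{A_t}+u\|T_2b-b\|^2\le\min\big\{10\theta\|b\|_{A_u}^2,\ 2\|b\|_{A_t}^2\big\}.\tag{14}$$

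*Largest eigenvalue.* The triangle inequality, $s\le u$ and the first bound in (14) give

$$\|a+T_2b\|_B\le\|a\|_{B_2}+\sqrt{10\theta}\,\|b\|_{A_u}+\sqrt s\,\|b\|.$$

By Cauchy–Schwarz and (13), $B\preceq(10\theta+2)Q_0^{-1}\preceq17\theta\,Q^{-1}$.

*Smallest eigenvalue.* The triangle inequality and the second bound in (14) give

$$\|v-T_2v\|^2_{B_2}\le(1+\sqrt2)^2\|v\|^2_{A_t}\le6\|v\|_{A_t}^2.\tag{15}$$

Take $a=v-T_2v$ and $b=v$ in (13). Since $B_1\preceq B$, we get $Q^{-1}\preceq2Q_0^{-1}\preceq14B$.

*Initial error.* Write

$$Sx-y^*=(T_2y^*-y^*)+T_2(T_1x-y^*).$$

By (15), the first term has squared $B_2$-norm at most $6F$. Since $A_u\preceq A_t$, the function $\|y\|_{A_u}^2+s\|y-x\|^2$ is at most $F$ at $y^*$. By (9), it is at most $2F$ at $T_1x$. Hence

$$\|T_1x-y^*\|_{B_1}^2\le(1+\sqrt2)^2F\le6F.$$

Now (13) gives $\|Sx-y^*\|^2_{Q^{-1}}\le2\cdot12F$, which completes (12). ∎

## Appendix D. Proof of Theorem 2

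Let $x(\omega)$ consist of $n$ copies of $\tilde x(\omega)$, and put

$$\phi(\omega)=\omega g-\nabla f(x(\omega)),\qquad H_\omega=\nabla^2f(x(\omega)),\qquad K_\omega=H_\omega+cW.$$

Both $\phi(\omega)$ and $\phi_k$ lie in the range of $P$, where $cW$ is invertible and at least $MI$. Define the energy

$$V_\omega(x,\phi)=\|x-x(\omega)\|_{K_\omega}+4\big\|(cW)^{-1/2}(\phi-\phi(\omega))\big\|$$

and the level $\bar V=30\|g\|/(k_0\sqrt m)$. The choice of $k_0$ gives $L\bar V/\sqrt m\le m/100$.

**Step 1: one iteration.** Put $\omega=\omega_k$, and suppose that $V_\omega(x_k,\phi_k)\le\bar V$. Then $L\|x_k-x(\omega)\|\le m/100$. The matrices $H$ and $H_\omega$ are therefore within a factor $1.01$ of each other, and so are $K$ and $K_\omega$. Proposition 2a) gives $\operatorname{mis}(H)\le4\theta/3$.

Since $c/m=2\kappa\le(2\theta)^{2^\ell}$, Theorem 1 applies. We have $\frac23K\preceq A_c+mI\preceq2K$, and hence $\frac14K^{-1}\preceq Z\preceq\frac94K^{-1}$. Line 3 of the algorithm thus returns $v$ with

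$$\|v-K^{-1}r_k\|_K\le(4/5)^{21}\|r_k\|_{K^{-1}}\le0.01\|r_k\|_{K^{-1}}.$$

Introduce

$$e=K^{1/2}(x_k-x(\omega)),\qquad w=(cW)^{-1/2}(\phi_k-\phi(\omega)),\qquad G=K^{-1/2}(cW)^{1/2}.$$

From $cW\preceq K\preceq MI+cW$ and $cW\succeq MP$ we get $\frac12P\preceq G^TG\preceq P$. Taylor's theorem gives

$$K^{-1/2}r_k=e+Gw+\varrho,\qquad\|\varrho\|\le\frac{L}{2\sqrt m}\|x_k-x(\omega)\|^2\le\frac{\|e\|}{200}.$$

After the update, with $K$ and $\omega$ unchanged, the errors are

$$e^+=-Gw+\eta,\qquad w^+=w+G^Te^+=(I-G^TG)w+G^T\eta,$$

where $\|\eta\|\le0.016(\|e\|+\|w\|)$. Consequently

$$\|e^+\|+4\|w^+\|\le3\|w\|+5\|\eta\|\le0.77\,(\|e\|+4\|w\|).$$

Converting between the $K$-norm and the $K_\omega$-norm costs a total factor $1.01$. Therefore

$$V_\omega(x_{k+1},\phi_{k+1})\le\tfrac45V_\omega(x_k,\phi_k).\tag{16}$$

**Step 2: moving $\omega$.** The curve is continuously differentiable by the implicit function theorem. Its derivatives satisfy $g=H_\omega x'+\phi'$ with $x'\perp\phi'$, so

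$$\|x'\|_{H_\omega}^2+\|\phi'\|^2_{H_\omega^{-1}}=\|g\|^2_{H_\omega^{-1}}\le\|g\|^2/m.$$

Since $Wx'=0$ and $H_\omega\preceq MI$, both $\|x'\|_{K_\omega}$ and $\|(cW)^{-1/2}\phi'\|$ are at most $\|g\|/\sqrt m=k_0\bar V/30$. On an interval of length $1/k_0$, the Hessian $H_\omega$ changes by at most $m/3000$, so the $K_\omega$-norms agree within a factor $1.001$. With (16), this gives

$$V_{\omega_{k+1}}(x_{k+1},\phi_{k+1})\le1.001\big(\tfrac45+\tfrac5{30}\big)\bar V\le\bar V.$$

The initial energy is zero, so the energy never exceeds $\bar V$. For $k\ge k_0$ we have $\omega_k=0$, and (16) yields $\sqrt m\,\|x_k-x^*\|\le(4/5)^{k-k_0}\bar V$. Proposition 1 then gives (10). ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

We split Nesterov's chain [21] between two distant sets of nodes, as in [5], [6]. Each site of the chain carries a weighted binomial tree. The tree makes the solution decay slowly along the chain, while its self-similarity keeps the misalignment bounded.

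**Step 1: the tree.** Put $\tau=\theta/200\ge2$. The vertices are $v=0,\dots,2^\ell-1$. For $v\ge1$, let $2^{j(v)}$ be the largest power of two dividing $v$, and let the parent of $v$ be $\pi(v)=v-2^{j(v)}$. Put $j(0)=\ell$. The children of $v$ are $v+2^i$ for $0\le i<j(v)$, and its subtree is the interval $[v,v+2^{j(v)})$.

With $|v|$ the number of ones in the binary expansion of $v$, define

$$\beta_v=\tau^{|v|},\qquad\alpha_v=2^{j(v)}\beta_v/\tau,\qquad\mu_v=\alpha_v(4\tau)^{-v}.$$

Note that $\beta_v\le\tau\alpha_v$. We use the norm $\|x\|^2=\sum_v\mu_vx_v^2$, which is the standard one after rescaling the coordinates. Put $\delta_0x=x_0$ and $\delta_vx=x_v-x_{\pi(v)}$ for $v\ge1$.

The weights $\alpha$ of the children of $v$ sum to at most $\tau\alpha_v$, so their weights $\mu$ sum to at most $\mu_v/4$. Therefore $\|x-\delta x\|\le\frac12\|x\|$, and

$$\tfrac12\|x\|\le\|\delta x\|\le\tfrac32\|x\|.\tag{17}$$

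**Step 2: the costs.** Let $\mathcal S_1,\mathcal S_2$ be the two sets of nodes, and put $w=n/(4\lceil n/4\rceil)\le1$ and $J=\lfloor R/\Delta\rfloor+2$. The variable $x=(x^1,\dots,x^{2J})$ consists of $2J$ blocks, each indexed by the tree. Let $I_i$ be the set of odd $h\in[1,2J)$ if $i\in\mathcal S_1$, the set of even $h\in[1,2J)$ if $i\in\mathcal S_2$, and empty otherwise. Define

$$\|x\|_{H_i}^2=\sum_{h,v}\alpha_v(\delta_vx^h)^2+w\sum_{h\in I_i}\sum_v\beta_v(x_v^h-x_v^{h+1})^2.\tag{18}$$

By (17), the eigenvalues of $H_i$ lie between $\frac14$ and $(\frac94+2\tau)(4\tau)^{2^\ell-1}$. Hence $\kappa\le\theta^{2^\ell}$. The average is

$$\|x\|_{\bar H}^2=\sum_{h,v}\alpha_v(\delta_vx^h)^2+\frac14\sum_{h<2J}\sum_v\beta_v(x_v^h-x_v^{h+1})^2.\tag{19}$$

**Step 3: the local envelopes.** Fix $t>0$. Let $\mathcal E_t(x)$ be (19) with $\alpha_v$ and $\beta_v$ replaced by $\min\{\alpha_v,t\mu_v\}$ and $\min\{\beta_v,t\mu_v\}$.

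Keep only the first sum in (18), and use $\|x^h-y^h\|^2\ge\frac49\|\delta(x^h-y^h)\|^2$ in (2). Minimizing over each increment separately gives

$$\|x\|^2_{H_i^{[t]}}\ge\frac4{13}\sum_{h,v}\min\{\alpha_v,t\mu_v\}(\delta_vx^h)^2.$$

Keep instead only the second sum. It involves disjoint pairs of coordinates, so

$$\|x\|^2_{H_i^{[t]}}\ge\sum_{h\in I_i}\sum_v\frac{(x_v^h-x_v^{h+1})^2}{1/(w\beta_v)+2/(t\mu_v)}\ge\frac w3\sum_{h\in I_i}\sum_v\min\{\beta_v,t\mu_v\}(x_v^h-x_v^{h+1})^2.$$

Averaging both inequalities over the nodes,

$$\mathcal E_t(x)\le\Big(\frac{13}4+3\Big)\frac1n\sum_i\|x\|^2_{H_i^{[t]}}.$$

Since $27\cdot\frac{25}4<200$, the bound $\operatorname{mis}(H)\le\theta$ will follow from

$$\|x\|^2_{\bar H^{[t]}}\le27\tau\,\mathcal E_t(x).\tag{20}$$

An orthogonal change of variables in the index $h$ diagonalizes the Laplacian of the chain. It preserves the norm and splits (19) into forms on a single tree,

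$$E(x)=\sum_ve_v(x),\qquad e_v(x)=\alpha_v(\delta_vx)^2+\lambda\beta_vx_v^2,\qquad\lambda\in[0,1].$$

It splits $\mathcal E_t$ in the same way into forms $E_t$ with truncated weights. It suffices to prove (20) for one such pair of forms.

**Step 4: an extension property.** For a vertex $u$, put

$$E^u(x)=\sum_{v<u}e_v(x)+\alpha_u(\delta_ux)^2.$$

We claim that for every $x$ there is a vector $y$ such that

$$y_v=x_v\ \text{ for }v\le u,\qquad E(y)\le(1+2\tau)E^u(x).\tag{21}$$

For a vertex $a$ and $0\le j\le j(a)$, minimize

$$\lambda\beta_ax_a^2+\sum_{a<v<a+2^j}e_v(x)\tag{22}$$

with $x_a$ fixed. For $0<v<2^j$ we have $\pi(a+v)=a+\pi(v)$, $\alpha_{a+v}=\beta_a\alpha_v$ and $\beta_{a+v}=\beta_a\beta_v$. The minimum is therefore $\beta_a\varphi_jx_a^2$, where $\varphi_j$ does not depend on $a$. Setting the free variables to zero shows that $\varphi_j\le\lambda+\sum_{i<j}2^i\le2^j$.

Let $\mathcal A$ consist of $u$ and its ancestors. For $v>u$, let $a$ be the nearest ancestor of $v$ with $a\le u$. Subtrees are intervals, so $a\in\mathcal A$. Let $y_v$ be the value at $v$ of the minimizer of (22) with $j=j(a)$. This defines $y$, and

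$$E(y)\le E^u(x)+\sum_{a\in\mathcal A}\beta_a\varphi_{j(a)}x_a^2.$$

The term of the root is at most $2^\ell x_0^2=\tau\alpha_0(\delta_0x)^2$. For any other $a\in\mathcal A$, put $j=j(a)$ and $a'=\pi(a)=a-2^j$. Then $\beta_a=\tau\beta_{a'}$ and $\alpha_a=2^j\beta_{a'}\ge\varphi_j\beta_{a'}$. Using $x_a^2\le2x_{a'}^2+2(\delta_ax)^2$, and then (22) on the interval $[a',a)$, we get

$$\beta_a\varphi_jx_a^2\le2\tau\big[\beta_{a'}\varphi_jx_{a'}^2+\alpha_a(\delta_ax)^2\big]\le2\tau\Big[\lambda\beta_{a'}x_{a'}^2+\sum_{a'<v<a}e_v(x)+\alpha_a(\delta_ax)^2\Big].$$

As $a$ ranges over $\mathcal A\setminus\{0\}$, the last brackets sum to $E^u(x)-\alpha_0(\delta_0x)^2$. This proves (21).

**Step 5: proof of (20).** Let $u$ be the largest vertex with $(4\tau)^u\le t$, and take $y$ from (21). If $t<1$, take $u=-1$, $y=0$ and $E^u=0$.

We have $t\mu_v\ge\alpha_v$ for $v\le u$, and $t\mu_v\ge4\tau\alpha_v\ge\beta_v$ for $v<u$. For $v>u$ we have $t\mu_v<\alpha_v$. Hence

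$$E_t(x)\ge E^u(x)+U,\qquad U:=\sum_{v>u}t\mu_v(\delta_vx)^2.$$

The increments of $x-y$ vanish for $v\le u$. By (17),

$$t\|x-y\|^2\le8\sum_{v>u}t\mu_v\big[(\delta_vx)^2+(\delta_vy)^2\big]\le8U+8E(y).$$

Therefore

$$E(y)+t\|x-y\|^2\le9(1+2\tau)E^u(x)+8U\le27\tau E_t(x),$$

which proves (20).

**Step 6: a slowly decaying solution.** Let $\nu>0$ be the minimum of $\sum_v\alpha_v(\delta_v\xi)^2\big/\sum_v\beta_v\xi_v^2$ over $\xi\ne0$, and let $\xi$ attain it. Testing with the all-ones vector gives

$$\nu\le\frac{2^\ell/\tau}{(1+\tau)^\ell}\le\frac12\Big(\frac2\tau\Big)^{\ell+1}=\frac1{2N^2}.$$

Define $\zeta>0$ by $\sinh^2(\zeta/2)=\nu$, so that $\zeta\le\sqrt2/N$. The numbers $a_h=\cosh((2J-h+\frac12)\zeta)$ satisfy

$$a_{h-1}-2a_h+a_{h+1}=4\nu a_h,\qquad a_{2J+1}=a_{2J}.$$

Put $\tilde x^*=(a_1\xi,\dots,a_{2J}\xi)$. By (19) and the eigenvector equation for $\xi$, the vector $b=\bar H\tilde x^*$ is supported on the first block. The costs $f_i(x)=\frac12\|x\|_{H_i}^2-\langle b,x\rangle$ have a sum minimized at $\tilde x^*$.

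**Step 7: propagation.** The matrix $H_i$, and every function of it, couples only the blocks $h$ and $h+1$ with $h\in I_i$. A vector that is nonzero beyond block $h$ can therefore originate only in the set of nodes that owns link $h$. For $h\ge2$, that set must first receive a vector that is nonzero beyond block $h-1$, which originates in the other set. By induction, passing block $h$ takes at least $(h-1)\Delta$ rounds.

Since $(J-1)\Delta>R$, all estimates vanish beyond block $J$. The $a_h$ decrease on $[1,2J]$ and satisfy $a_{h+J}\ge e^{-J\zeta}a_h$. Thus

$$\|x_i-\tilde x^*\|^2\ge\sum_{J<h\le2J}a_h^2\|\xi\|^2\ge\tfrac12e^{-2J\zeta}\|\tilde x^*\|^2.$$

This proves Theorem 3. ∎

**Proof of Corollary 1.** For quadratic costs take $k_0=1$. Proposition 1 and Theorem 2 give the upper bound, because $42/\ln(5/4)<200$.

On a path, $\gamma=\tan^2(\pi/2n)$, and the two end segments of $\lceil n/4\rceil$ nodes are at distance $\Delta\ge(n-1)/2\ge1/(3\sqrt\gamma)$. The costs of Theorem 3 satisfy $\|g\|/m\le\kappa\|x^*\|$. Reaching the error $\epsilon\|g\|/m$ therefore requires

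$$\sqrt2\,(2+R/\Delta)\ge N\ln\frac1{\sqrt2\,\kappa\epsilon}.$$

Letting $\epsilon\to0$ gives $\mathcal N\ge\Delta N/\sqrt2\ge N/(5\sqrt\gamma)$. ∎

## References

[1] A. Mokhtari, W. Shi, Q. Ling, A. Ribeiro, "Decentralized quadratically approximated alternating direction method of multipliers," arXiv:1510.07356; full version arXiv:1508.02073.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

[3] A. Mokhtari, W. Shi, Q. Ling, A. Ribeiro, "A decentralized second-order method with exact linear convergence rate for consensus optimization," arXiv:1602.00596.

[4] J. Zhang, Q. Ling, A. M.-C. So, "A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization," arXiv:2008.10157.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

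[6] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[7] O. Shamir, N. Srebro, T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[8] S. Wang, F. Roosta-Khorasani, P. Xu, M. W. Mahoney, "GIANT: Globally improved approximate Newton method for distributed optimization," *NeurIPS*, 2018.

[9] Y. Tian, G. Scutari, T. Cao, A. Gasnikov, "Acceleration in distributed optimization under similarity," *AISTATS*, 2022.

[10] D. W. Peaceman, H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. SIAM*, 1955.

[11] G. Birkhoff, R. S. Varga, "Implicit alternating direction methods," *Trans. Amer. Math. Soc.*, 1959.

[12] J. E. Gunn, "The numerical solution of $\nabla\cdot a\nabla u=f$ by a semi-explicit alternating-direction iterative technique," *Numer. Math.*, 1964.

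[13] H. Liu, J. Zhang, A. M.-C. So, Q. Ling, "A communication-efficient decentralized Newton's method with provably faster convergence," arXiv:2210.00184.

[14] G. Pisier, "Interpolation between $H^p$ spaces and non-commutative generalizations I," *Pacific J. Math.*, 1992.

[15] J. Xu, "The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids," *Computing*, 1996.

[16] O. Axelsson, P. S. Vassilevski, "Algebraic multilevel preconditioning methods I," *Numer. Math.*, 1989.

[17] J. Lottes, "Optimal polynomial smoothers for multigrid V-cycles," *Numer. Linear Algebra Appl.*, 2023.

[18] R. Peng, D. A. Spielman, "An efficient parallel solver for SDD linear systems," *STOC*, 2014.

[19] B. N. Flury, "Common principal components in $k$ groups," *J. Amer. Statist. Assoc.*, 1984.

[20] K. R. Davidson, S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

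[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
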